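\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ob}{\mathcal{O}}

\title{Hybrid Feedback for N-dimensional Convex Obstacle Avoidance: A Short Proof of a Corrected Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the hybrid feedback of Sawant, Polushin and Tayebi, which steers a robot among sufficiently separated compact convex obstacles in a convex $n$-dimensional workspace. We give a short, elementary proof of a corrected form of their main theorem. After two small repairs of the switching sets, safety, Lyapunov stability and an explicit bound on the number of switches hold for all admissible parameters. Global convergence holds for every leaving threshold below an explicit constant, under one added condition on the target. This condition is automatic in the plane and for spherical obstacles. For any other workspace and interior target, it can be met by letting the robot follow the obstacles closely enough. A three-dimensional example shows that the original statement, which has no such condition, is false.
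\end{abstract}

\section{Introduction}
A navigation feedback has to bring a robot to its target without collisions. Potential fields \cite{khatib} keep the robot away from obstacles, but may trap it in a local minimum. Navigation functions \cite{kr} converge from almost every initial position in sphere worlds, and topology prevents a continuous time-invariant feedback from doing better there.

Switching removes this obstruction. The Bug algorithms of \cite{ls} alternate between straight motion and boundary following, and a version based on range data was developed in \cite{kamon}. In \cite{bbd}, the authors obtained global asymptotic stability among ellipsoids in $\mathbb{R}^n$ by hybrid feedback. Planar convex and non-convex obstacles were treated in \cite{planar} and \cite{nonconvex}, respectively.

In \cite{spt}, Sawant, Polushin and Tayebi proposed a sensor-based hybrid controller for arbitrary convex obstacles in $\mathbb{R}^n$. Their main result, \cite[Theorem 1]{spt}, asserts safety, global asymptotic stability and finiteness of the number of jumps. Its proof, the only one we know of, rests on five lemmas. It verifies the hybrid basic conditions, computes tangent cones, applies Nagumo's theorem, and studies the avoidance motion separately in three zones around an obstacle.

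In this paper, we give a direct proof that needs none of these steps. The contributions are the following:
\begin{enumerate}
\item \textit{Short proof:} The avoidance motion is analyzed from a single point, the projection of the hit point onto the obstacle. One derivative shows that the robot approaches a level curve of the distance. A second shows that it winds around that point. A triangle inequality then locates an exit.
\item \textit{Corrected statement:} As printed, \cite[Theorem 1]{spt} is false (Section \ref{sec:counter}), so it cannot be proved verbatim. We repair the switching sets in two places (Remark \ref{rem:repair}) and add Assumption \ref{ass:target}, which is used only for attractivity. Every workspace, target and initial state allowed in \cite{spt} remains covered, provided the parameter $\gamma_s$ is small enough (Proposition \ref{prop:cases}).
\item \textit{Explicit constants:} In \cite{spt}, the leaving threshold $\epsilon$ has to be small in a way that depends on the unknown obstacles. In the corrected theorem, any $\epsilon<(\gamma_a+\gamma_s)/2$ works, where $\gamma_a$ and $\gamma_s$ are design parameters. The number of jumps is bounded explicitly.
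\end{enumerate}

Several ideas are borrowed. The controller is that of \cite{spt}, as is the plan of showing that each avoidance phase ends and that the hit points approach the target. Arguments of this kind go back to \cite{ls,kamon}. The fact that the avoidance plane contains the projection of the hit point is also used in \cite{spt}. Our first derivative is the standard computation for guiding vector fields, see \cite[Lemma 2]{kpc}, and the use of a polar angle is classical.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the problem, and Section \ref{sec:control} recalls the controller. Section \ref{sec:stability} states the theorem, Section \ref{sec:cases} verifies its added assumption in several settings, and Section \ref{sec:counter} gives the counterexamples. Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:prelim}
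\subsection{Notations}
We write $\mc B_r(\mb p)$ for the closed Euclidean ball, $\mc L_s(\mb p,\mb q)$ for the closed segment from $\mb p$ to $\mb q$, and $\mc P(\mb p,\mb q)$ for the linear span of $\mb p$ and $\mb q$. The unit sphere is $\mathbb S^{n-1}$. A set $\mc X$ has interior $\mc X^\circ$ and closure $\overline{\mc X}$, and $d(\x,\mc X)$ is the distance from $\x$ to $\mc X$.

\subsection{Projection on a convex set}
Let $\Ob$ be nonempty, compact and convex, and let $\Pi(\x,\Ob)$ be its point nearest to $\x$. We use the following textbook facts \cite{bc}. The map $\Pi(\cdot,\Ob)$ is $1$-Lipschitz, and $d(\cdot,\Ob)$ is convex. The function $\frac12d(\cdot,\Ob)^2$ is $C^1$ with gradient $\x-\Pi(\x,\Ob)$, and
\begin{equation}\label{eq:proj}
(\x-\mb c)^\top(\x-\Pi(\x,\Ob))\ge d(\x,\Ob)^2\quad\text{for all }\mb c\in\Ob.
\end{equation}
By convexity, along a ray issued from a point of $\Ob$, the distance to $\Ob$ increases strictly once it is positive. It therefore takes each positive value exactly once. We call this the \textit{ray property}.

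\subsection{Hybrid system framework}
Solutions $\xi(t,j)$ are understood as in \cite{gst}, where $t$ is time and $j$ counts jumps. A solution may flow in the flow set $\mc F$ and may jump from the jump set $\mc J$. Either choice is allowed when both are possible. A solution is \textit{maximal} if it has no proper extension, and \textit{complete} if its domain is unbounded.

A set $\mc K$ is \textit{forward invariant} if all maximal solutions from $\mc K$ are complete and stay in $\mc K$. A set $\mc A$ is \textit{globally asymptotically stable} over such a set $\mc K$ if it is Lyapunov stable and $d(\xi(t,j),\mc A)\to0$ along all these solutions.

\section{Problem Formulation}\label{sec:problem}
The workspace $\W\subset\mathbb R^n$, $n\ge2$, is closed and convex. It contains nonempty compact convex obstacles $\Ob_1,\dots,\Ob_b$. Put $\Ob_0=\mathbb R^n\setminus\W^\circ$, which may be empty, and $\Ob_\W=\bigcup_{i=0}^b\Ob_i$. We abbreviate $d_i(\x)=d(\x,\Ob_i)$ and $d(\x)=d(\x,\Ob_\W)$. The robot is a ball of radius $r\ge0$ whose center obeys $\dot\x=\mb u$. It senses obstacles up to the range $R_s$.

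\begin{assumption}\label{ass:sep}
For some $\delta>0$, any two of the sets $\Ob_0,\dots,\Ob_b$ are at distance at least $2(r+\delta)$.
\end{assumption}

Fix a margin $r_s\in(0,\delta)$ and let $r_a=r+r_s$. The free space is $\W_{r_a}=\{d\ge r_a\}$. The target is the origin and is interior to $\W_{r_a}$, that is, $d(\mb 0)>r_a$. The goal is to keep $\x$ in $\W_{r_a}$ and to make the target globally asymptotically stable.

\section{Hybrid Control for Obstacle Avoidance}\label{sec:control}
As in \cite{spt}, the parameters satisfy $\kappa_s,\kappa_r,\epsilon>0$, $0<\delta_s<\tau_s$, and
\[
0<\gamma_a<\gamma_s<\gamma<\delta-r_s,\qquad R_s>r_a+\gamma.
\]
We set
\[
\rho=r_a+\frac{\gamma_a+\gamma_s}{2},\qquad \mc N_i=\{r_a\le d_i\le r_a+\gamma\},
\]
and $\mc N=\bigcup_{i=0}^b\mc N_i$. By Assumption \ref{ass:sep}, the sets $\{d_i\le r_a+\gamma\}$ are pairwise disjoint, and $d=d_i$ on the $i$-th of them.

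\subsection{Control law}
The state is
\[
\xi=(\x,\h,\mb a,m,s)\in\mc K:=\W_{r_a}^2\times\mathbb S^{n-1}\times\{0,1\}\times\mathbb R_{\ge0}.
\]
Here $m=0$ is the \textit{move-to-target} mode and $m=1$ is the \textit{obstacle-avoidance} mode. During flows, $\h$, $\mb a$ and $m$ are constant, $\dot s=1$, and
\begin{equation}\label{eq:flow}
\dot\x=\begin{cases}-\kappa_s\x,&m=0,\\ \kappa_r\mb v(\x,\h,\mb a),&m=1.\end{cases}
\end{equation}
With $\x_\pi=\x-\Pi(\x,\Ob_\W)$ and $\hat\h=\h/\|\h\|$, the avoidance vector is
\begin{equation}\label{eq:v}
\mb v=\big[\eta(\x)\mb I_n+(1-|\eta(\x)|)\mb R\big]\mb P\x_\pi,
\end{equation}
where
\begin{gather*}
\mb P=\hat\h\hat\h^\top+\mb a\mb a^\top,\qquad
\mb R=\mb I_n-\mb P+\mb a\hat\h^\top-\hat\h\mb a^\top,\\
\eta(\x)=\max\Big\{-1,\min\Big\{1,\frac{2(\rho-d(\x))}{\gamma_s-\gamma_a}\Big\}\Big\}.
\end{gather*}
For $\mb a\perp\h$, the matrix $\mb P$ projects orthogonally onto the plane $\mc P(\h,\mb a)$, and $\mb R$ rotates this plane by a right angle.

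\subsection{Flow and jump sets}
The cylinder of width $2r_a$ around the path to the target is
\[
\mc C(\x)=\{\lambda\x+\mb w\mid\lambda\in[0,1],\ \mb w^\top\x=0,\ \|\mb w\|\le r_a\}.
\]
The \textit{avoidance} region is
\begin{equation}\label{eq:Ra}
\mc R_a=\bigcup_{i=0}^b\{\x\in\mc N_i\mid\Ob_i\cap\mc C(\x)\cap\mc B_{R_s}(\x)\ne\emptyset\},
\end{equation}
and the \textit{exit} region is $\mc R_e=\mc N\setminus\mc R_a$. Let
\begin{align}
\mc{ER}^\h&=\{\x\in\mc R_e\mid\|\x\|\le\|\h\|-\epsilon\},\nonumber\\
\mc S_0&=\{\x\in\W_{r_a}\cap\mc B_{R_s}(\mb 0)\mid\Ob_\W\cap\mc C(\x)=\emptyset\},\label{eq:S0}
\end{align}
and $\mc E^\h=\mc{ER}^\h\cup\mc N_0\cup\mc S_0$. Note that
\begin{equation}\label{eq:intS}
\|\z\|<R_s\ \text{ and }\ d>r_a\text{ on }\mc L_s(\z,\mb 0)\ \Longrightarrow\ \z\in\mc S_0^\circ,
\end{equation}
since the two conditions are open and imply $\z\in\mc S_0$. The positions at which each mode flows and jumps are
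\begin{equation}\label{eq:sets}
\begin{aligned}
\mc F_0^\W&=\{d\ge r_a+\gamma_s\}\cup\overline{\mc R_e},\\
\mc J_0^\W&=\big(\mc R_a\cap\{d\le r_a+\gamma_s\}\big)\setminus\overline{\mc S_0},\\
\mc F_1^\W&=\overline{\mc N\setminus\mc E^\h},\\
\mc J_1^\W&=\{d\ge r_a+\gamma\}\cup\overline{\mc E^\h}.
\end{aligned}
\end{equation}
Let $s_0=s(0,0)$. A state $\xi\in\mc K$ belongs to $\mc F$ if $\x\in\mc F_m^\W$, except when $m=1$ and $s\in(s_0,s_0+\delta_s)$. It belongs to $\mc J$ if $\x\in\mc J_m^\W$, or if $m=1$ and $s\in[s_0,s_0+\delta_s]$.

\subsection{Update law}
Every jump keeps $\x$, replaces $m$ by $1-m$, and adds $\tau_s$ to $s$. A jump from mode $1$ keeps $\h$ and $\mb a$. A jump from mode $0$, called a \textit{hit}, sets $\h^+=\x$ and picks any $\mb a^+$ in the nonempty set
\begin{equation}\label{eq:A}
\mb A(\x)=\{\mb a\in\mathbb S^{n-1}\mid\mb a^\top\x=0,\ \x_\pi\in\mc P(\x,\mb a)\}.
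\end{equation}

\begin{remark}\label{rem:repair}
We read the cylinder of \cite{spt} as having radius $r_a$, which Lemma 1 there requires, and $\mc J_1^\W$ as closed, which Lemma 3 there asserts. Up to notation,\footnote{In \cite{spt}, the obstacle point in \eqref{eq:Ra} must be visible from $\x$. This gives the same set. By Lemma \ref{lem:sets} below, only $i\ne0$ occurs. Then $d_i\le r_a+\gamma$ on the segment from $\x$ to that point, so the segment meets no other obstacle. Its first point in $\Ob_i$ is visible and lies in $\mc C(\x)\cap\mc B_{R_s}(\x)$. Also, \cite{spt} has $\mc N$ in place of $\W_{r_a}$ in \eqref{eq:S0}, which does not affect \eqref{eq:sets}.} the system above is then that of \cite{spt} with two repairs.
\begin{enumerate}
\item We remove $\overline{\mc S_0}$ from $\mc J_0^\W$. At a point common to both sets, a solution could jump back and forth forever. So either this removal changes nothing, or the theorem is false without it.
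\item In \cite{spt}, $\mc S_0$ is described as a set of points with a safe straight path to the target, but its formula tests only the sensed obstacle points. Definition \eqref{eq:S0} follows the description. The two tests agree if $d(\mb 0)\ge\sqrt2\,r_a$. Indeed, an obstacle point $\mb p=\lambda\x+\mb w$ of $\mc C(\x)$ then has $\|\mb w\|\le\lambda\|\x\|$, so $\|\mb p-\x\|\le\|\x\|\le R_s$, and the first obstacle point of $\mc L_s(\x,\mb p)$ is sensed. For nearer targets the printed test can fail (Section \ref{sec:counterS}). A valid sensor test is recovered by using the radius $(R_s^2-r_a^2)^{1/2}$ in \eqref{eq:S0} and \eqref{eq:intS}. The proof of Theorem \ref{thm:main} does not depend on this radius.
\end{enumerate}
\end{remark}

\section{Stability Analysis}\label{sec:stability}
We study the closed-loop system \eqref{eq:flow}--\eqref{eq:A} and the target set $\mc A=\{\xi\in\mc K\mid\x=\mb 0\}$. The first lemma contains what is needed about straight motion.

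\begin{lemma}\label{lem:sets}
Let Assumption \ref{ass:sep} hold.
\begin{enumerate}
\item The set $\mc R_a$ is closed. If $\x\in\mc R_a\cap\mc N_i$, then $i\ne0$ and $d_i(\mb y)\le r_a$ for some $\mb y\in\mc L_s(\x,\mb 0)$.
\item If $\x\in\W_{r_a}\setminus\mc R_a$, then all points of $\mc L_s(\x,\mb 0)$ close enough to $\x$ lie in $\mc F_0^\W$.
\item If $\x\in\overline{\mc S_0}$, then $\mc L_s(\x,\mb 0)\subset\overline{\mc S_0}\subset\mc F_0^\W$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:sets}.\end{proof}

Call $(i,\h,\mb a)$ \textit{admissible} if $\h\in\mc J_0^\W\cap\mc N_i$ and $\mb a\in\mb A(\h)$. These are the triples that a hit can produce, and they have $i\ne0$ and $\h\ne\mb 0$. To each we attach the level curve
\[
\Gamma=\{\z\in\mc P(\h,\mb a)\mid d_i(\z)=\rho\}.
\]
If it is never interrupted, the avoidance motion accumulates on all of $\Gamma$.

\begin{lemma}\label{lem:wind}
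Let Assumption \ref{ass:sep} hold and let $(i,\h,\mb a)$ be admissible. The equation $\dot\x=\kappa_r\mb v(\x,\h,\mb a)$, $\x(0)=\h$, has a unique solution, defined for all $t\ge0$, and:
\begin{enumerate}
\item $\x(t)\in\mc P(\h,\mb a)$, and $d_i(\x(t))$ tends monotonically to $\rho$, so that it stays in $[r_a,r_a+\gamma_s]$;
\item every point of $\Gamma$ is a limit point of $\x(t)$ as $t\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:wind}.\end{proof}

Since $\mc F_1^\W$ is closed, a single point of $\Gamma$ outside $\mc F_1^\W$ forces the avoidance phase to end. When the target is enclosed by $\Gamma$, such a point need not exist. In that case we ask that some part of $\Gamma$ have the target within range and in clear view.

\begin{assumption}\label{ass:target}
For every admissible $(i,\h,\mb a)$ with $d_i(\mb 0)<\rho$, the curve $\Gamma$ meets $\mc S_0^\circ$.
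\end{assumption}

This assumption is vacuous when $\gamma_s\le d(\mb 0)-r_a$.

\begin{lemma}\label{lem:exit}
Let Assumptions \ref{ass:sep} and \ref{ass:target} hold and let $\epsilon<(\gamma_a+\gamma_s)/2$. Then $\Gamma\not\subset\mc F_1^\W$ for every admissible $(i,\h,\mb a)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:exit}.\end{proof}

We can now state the corrected form of \cite[Theorem 1]{spt}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:sep} hold. The system \eqref{eq:flow}--\eqref{eq:A} has the following properties:
\begin{enumerate}
\item[i)] $\mc K$ is forward invariant;
\item[ii)] $\mc A$ is stable, and it is globally asymptotically stable over $\mc K$ if Assumption \ref{ass:target} holds and $\epsilon<(\gamma_a+\gamma_s)/2$;
\item[iii)] each solution has at most $2\lceil\|\x(0,0)\|/\epsilon\rceil+1$ jumps.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

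\section{Application to Particular Workspaces}\label{sec:cases}
Assumption \ref{ass:target} can be verified one obstacle at a time.

\begin{proposition}\label{prop:cases}
Let Assumption \ref{ass:sep} hold. Assumption \ref{ass:target} is satisfied if, for each $i\ge1$, at least one of the following is true:
\begin{enumerate}
\item[a)] $(\gamma_a+\gamma_s)/2\le d_i(\mb 0)-r_a$;
\item[b)] $n=2$, or $\Ob_i$ is a ball;
\item[c)] $R_s>\operatorname{diam}\Ob_i+2\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:cases}.\end{proof}

Thus Assumption \ref{ass:target} is no restriction in planar workspaces or in sphere worlds. In any other workspace, a) can be arranged for any interior target by decreasing $\gamma_a$ and $\gamma_s$. This requires only a lower bound on the clearance $d(\mb 0)-r_a$ of the target.

\section{Counterexamples}\label{sec:counter}
\subsection{Assumption \ref{ass:target} cannot be omitted}
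Let $n=3$, $\W=\mc B_{100}(\mb 0)$, $r=r_s=\frac12$, $\delta=8$ and $(\gamma_a,\gamma_s,\gamma,R_s)=(5,6,7,10)$. Let $\epsilon>0$ be arbitrary. The only obstacle is the wedge
\[
\Ob_1=\{\mb q\mid q_1^2+(q_2-1)^2\le400,\ 2-\tfrac{q_1}{10}\le q_3\le4\}.
\]
Assumption \ref{ass:sep} holds, and $d(\mb 0)\ge2/\sqrt{1.01}>1=r_a$. Every point $(\sigma,1,0)$ with $\sigma\ge20$ has the projection $\mb c=(20,1,0)$ on $\Ob_1$.

Start in mode $0$ at the point $\h=(22,1,0)$. Here $d(\h)=2$, and $\mb c$ is interior to $\mc C(\h)\cap\mc B_{R_s}(\h)$, so $\h\in\mc R_a^\circ$. Since also $\|\h\|>R_s$, we have $\h\in\mc J_0^\W\setminus\mc F_0^\W$. A hit is therefore forced, and \eqref{eq:A} selects the plane $\{x_3=0\}$.

Since $\eta=1$ for $d\le6$, the robot first moves straight to $(26,1,0)$. Afterwards $6\le d_1\le6.5$, by Lemma \ref{lem:wind}. But each point of the plane with $\|\x\|\le23$ is within $\sqrt{4^2+4^2}<6$ of the top face of $\Ob_1$. Hence $\|\x\|\ge\|\h\|>R_s$ at all times. The robot never reaches $\mc J_1^\W$ and circles the obstacle forever.

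The trajectory stays outside $\mc B_{R_s}(\mb 0)$, so the repairs of Remark \ref{rem:repair} play no role. The example therefore refutes \cite[Theorem 1]{spt} as printed. The step that fails is the inclusion $\mc{LS}\subset\mc S_0$, stated without proof in the proof of \cite[Lemma 5]{spt}. The segment $\mc{LS}$ defined there may cross $\mc N_i$ obliquely and leave $\mc B_{R_s}(\mb 0)$. Assumption \ref{ass:target} takes the place of that inclusion.

\subsection{The printed test for $\mc S_0$ cannot be kept}\label{sec:counterS}
Let $\W=\mathbb R^2$, $r_a=3$, $R_s=5$, $\gamma_s=1$ and
\[
\Ob_1=\{(\sigma,\,3+(\sigma-\tfrac12)/100)\mid\tfrac14\le\sigma\le5\},
\]
so that $d(\mb 0)>r_a$. For $\x=(x_1,0)$ near $\x^*=(4.5,0)$, the point of $\Ob_1\cap\mc C(\x)$ nearest to $\x$ is $(\frac12,3)$. If $x_1>4.5$, this point is out of range, so $\x$ passes the printed test. With that test, $\x^*$ thus lies in the closed set $\mc J_1^\W$. If $x_1<4.5$, then $\x\in\mc R_a^\circ$ and $d(\x)<r_a+\gamma_s$, so mode $0$ cannot flow from $\x^*$. Consequently, some solution jumps forever at $\x^*$ if $\x^*\in\mc J_0^\W$, and some maximal solution is not complete otherwise.

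\section{Conclusion}\label{sec:conclusion}
With the two repairs of Remark \ref{rem:repair}, the controller of \cite{spt} is safe and stable and switches finitely often. It is globally convergent under Assumption \ref{ass:target} for every $\epsilon<(\gamma_a+\gamma_s)/2$. The proof uses only basic properties of convex sets and of ordinary differential equations. It would be interesting to find a sensor-based exit rule that makes Assumption \ref{ass:target} unnecessary.

\appendices
\section{Proof of Lemma \ref{lem:sets}}\label{app:sets}
\textbf{Claim 1.} Write the obstacle point in \eqref{eq:Ra} as $\mb p=\lambda\x+\mb w$. The pairs $(\lambda,\mb w)$ range in a compact set and all the conditions pass to the limit, so $\mc R_a$ is closed. The point $\mb y=\lambda\x$ satisfies $d_i(\mb y)\le r_a$.

Suppose that $i=0$. Since $\W$ is convex, $\Ob_0$ contains a half-space $\{\mb q\mid\mb n^\top\mb q\ge\mb n^\top\mb p\}$ with $\|\mb n\|=1$. Hence $\mb n^\top(\mb p-\x)\ge r_a$ and $\mb n^\top\mb p>r_a$. As $\mb w=\lambda(\mb p-\x)+(1-\lambda)\mb p$, we get $\mb n^\top\mb w\ge r_a$, which forces $\mb w=r_a\mb n$. Then $\mb n^\top\x=0$ and $\mb n^\top\mb p=r_a$, a contradiction.

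\textbf{Claims 2 and 3.} By definition, $\W_{r_a}\setminus\mc R_a\subset\mc F_0^\W$. Moreover, for $\x\in\W_{r_a}$ and $\mb p\in\Ob_\W$,
\begin{equation}\label{eq:capsule}
d(\mb p,\mc L_s(\x,\mb 0))<r_a\ \Longrightarrow\ \mb p\in\mc C(\x).
\end{equation}
Indeed, the point of the segment nearest to $\mb p$ cannot be an endpoint, so it is the foot of a perpendicular.

Let $\x\in\W_{r_a}\setminus\mc R_a$, and let $\mb y\in\mc L_s(\x,\mb 0)$ with $\|\mb y-\x\|\le\gamma$. If some $\mb p\in\Ob_i$ had $\|\mb p-\mb y\|<r_a$, then $\|\mb p-\x\|<r_a+\gamma<R_s$ and $\x\in\mc N_i$, and \eqref{eq:capsule} would give $\x\in\mc R_a$. So $\mb y\in\W_{r_a}$. Since $\mc R_a$ is closed, claim 2 follows.

Let $\x\in\mc S_0$. By \eqref{eq:capsule}, $\mc L_s(\x,\mb 0)\subset\W_{r_a}$. Also $\mc C(\lambda\x)\subset\mc C(\x)$ for $\lambda\in(0,1]$, and $\mb 0\in\mc S_0$. Hence $\mc L_s(\x,\mb 0)\subset\mc S_0\subset\W_{r_a}\setminus\mc R_a$. Taking closures gives claim 3.

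\section{Proof of Lemma \ref{lem:wind}}\label{app:wind}
Evaluate $\x_\pi$ and $\eta$ with $\Ob_i$ in place of $\Ob_\W$. This does not change $\mb v$ where $d_i<r_a+\gamma$, a region that the solution will be seen not to leave. The field is now locally Lipschitz with values in $\mc P=\mc P(\h,\mb a)$, so the solution is unique and lies in $\mc P$. With $\mb g=\mb P\x_\pi$, it satisfies
\[
\dot\x=\kappa_r\big[\eta\mb g+(1-|\eta|)\mb R\mb g\big].
\]

\textbf{Distance.} Since $\dot\x\in\mc P$ and $\mb g^\top\mb R\mb g=0$,
\begin{equation}\label{eq:dist}
\frac{\mathrm d}{\mathrm dt}\,\frac{d_i(\x)^2}{2}=\x_\pi^\top\dot\x=\mb g^\top\dot\x=\kappa_r\eta\|\mb g\|^2.
\end{equation}
As $\eta$ has the sign of $\rho-d_i$, the distance moves monotonically from $d_i(\h)$ towards $\rho$ and never passes it. Thus $d_i\in[r_a,r_a+\gamma_s]$, and the solution is bounded and exists for all $t\ge0$.

By \eqref{eq:A}, the point $\mb c=\Pi(\h,\Ob_i)$ lies in $\mc P$. Choose $l$ with $\|\x-\mb c\|\le l$ along the solution. By \eqref{eq:proj},
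\begin{equation}\label{eq:key}
(\x-\mb c)^\top\mb g=(\x-\mb c)^\top\x_\pi\ge r_a^2.
\end{equation}
Hence $r_a^2/l\le\|\mb g\|\le d_i(\x)\le l$. If the limit of $d_i$ were not $\rho$, the right side of \eqref{eq:dist} would stay away from zero, which is impossible because $d_i$ is bounded. So $d_i\to\rho$ and $\eta\to0$.

\textbf{Angle.} Let $\theta(t)$ be a continuous polar angle of $\x(t)-\mb c\ne\mb 0$ in $\mc P$, oriented by $\mb R$. By \eqref{eq:key},
\[
\|\x-\mb c\|^2\,\dot\theta=\big(\mb R(\x-\mb c)\big)^\top\dot\x\ge\kappa_r\big[(1-|\eta|)r_a^2-|\eta|l^2\big].
\]
The right side tends to $\kappa_rr_a^2>0$, so $\theta\to\infty$. Given $\z\in\Gamma$, there are therefore times $t_k\to\infty$ at which $\x(t_k)$ lies on the ray from $\mb c$ through $\z$. Since $d_i(\x(t_k))\to\rho=d_i(\z)$, the ray property gives $\x(t_k)\to\z$.

\section{Proof of Lemma \ref{lem:exit}}\label{app:exit}
By \eqref{eq:sets}, it suffices to find a point of $\Gamma$ interior to $\mc E^\h$. If $d_i(\mb 0)<\rho$, Assumption \ref{ass:target} provides one.

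Let $d_i(\mb 0)\ge\rho$, and let $\mb c=\Pi(\h,\Ob_i)\in\mc P(\h,\mb a)$. By the ray property, $\mc L_s(\mb c,\mb 0)$ contains a point $\z\in\Gamma$, and $d_i\ge\rho>r_a$ on $\mc L_s(\z,\mb 0)$. By claim 1 of Lemma \ref{lem:sets}, $\z$ lies in the open subset $\mc N_i^\circ\setminus\mc R_a$ of $\mc R_e$.

The same claim gives $\mb y\in\mc L_s(\h,\mb 0)$ with $d_i(\mb y)\le r_a$. Since the projection is $1$-Lipschitz,
\begin{align*}
\|\mb c\|&\le\|\mb y\|+d_i(\mb y)+\|\Pi(\mb y,\Ob_i)-\Pi(\h,\Ob_i)\|\\
&\le\|\mb y\|+r_a+\|\mb y-\h\|=\|\h\|+r_a.
\end{align*}
Therefore
\[
\|\z\|=\|\mb c\|-\|\mb c-\z\|\le\|\h\|+r_a-\rho<\|\h\|-\epsilon,
\]
and $\z$ is interior to $\mc{ER}^\h$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Consider a maximal solution from $\mc K$. If it starts in mode $1$, the conditions on $s$ forbid flow and force a jump to mode $0$. After any jump, $s>s_0+\delta_s$, and these conditions play no further role. Hence every flow in mode $1$ begins at a hit and follows the trajectory of Lemma \ref{lem:wind}. In mode $0$, the robot moves along the segment to the origin.

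\textbf{Number of jumps.} After a hit at $\h$, claim 1 of Lemma \ref{lem:wind} keeps $\x$ out of $\mc N_0\cup\{d\ge r_a+\gamma\}$. So the next jump, if any, occurs in $\overline{\mc S_0}$ or in $\overline{\mc{ER}^\h}$. In the first case it is the last jump, because $\x$ then stays in $\overline{\mc S_0}$ by Lemma \ref{lem:sets}, and this set misses $\mc J_0^\W$. In the second case, any further hit point has norm at most $\|\h\|-\epsilon$. The $k$-th hit point thus satisfies
\[
0<\|\h_k\|\le\|\x(0,0)\|-(k-1)\epsilon.
\]
Since the modes alternate, iii) follows.

\textbf{Forward invariance.} The set $\mc K$ is closed, contains $\mc F$, and is preserved by jumps, so the solution stays in $\mc K$. Suppose that its last interval of flow is bounded. On this interval it follows a trajectory of \eqref{eq:flow} that exists for all later times. By maximality, the solution has a final state, and this state is not in $\mc J$.

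If $m=1$ there, the trajectory continues in $\mc N$ and, for a while, outside the closed set $\mc J_1^\W$, hence in $\mc F_1^\W$. If $m=0$, then $d(\x)>r_a+\gamma_s$, or $\x\notin\mc R_a$, or $\x\in\overline{\mc S_0}$. The trajectory then continues in $\mc F_0^\W$, by continuity in the first case and by Lemma \ref{lem:sets} in the other two. In either mode the solution can be extended, a contradiction. This proves i).

\textbf{Stability.} By \eqref{eq:intS}, $\mc S_0$ contains a ball around the origin. A solution starting with $\x$ in this ball is in mode $0$ after at most one immediate jump, and never has a hit. Hence $d(\xi,\mc A)=\|\x\|$ does not increase.

\textbf{Attractivity.} Let Assumption \ref{ass:target} hold and let $\epsilon<(\gamma_a+\gamma_s)/2$. The last interval of flow is unbounded. If it were spent in mode $1$, the closed set $\mc F_1^\W$ would contain $\Gamma$ by Lemma \ref{lem:wind}, contrary to Lemma \ref{lem:exit}. So eventually $\dot\x=-\kappa_s\x$, and $\x\to\mb 0$. This proves ii).

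\section{Proof of Proposition \ref{prop:cases}}\label{app:cases}
Let $(i,\h,\mb a)$ be admissible with $d_i(\mb 0)<\rho$, which excludes a). The set $\Ob_i\cap\mc P(\h,\mb a)$ is nonempty, since it contains $\Pi(\h,\Ob_i)$. Let $\mb q$ be any of its points. The ray from $\mb q$ through the origin meets $\Gamma$ at a point $\z$ beyond the origin, and $r_a<d_i=d\le\rho$ on $\mc L_s(\z,\mb 0)$. By \eqref{eq:intS}, it remains to ensure $\|\z\|<R_s$.

In case c), this holds because $\mb 0$ and $\z$ are both within $\rho$ of $\Ob_i$. In case b), the plane is either the whole space or contains the center of the ball, which lies on the line through $\h$ and $\Pi(\h,\Ob_i)$. We may therefore take $\mb q=\Pi(\mb 0,\Ob_i)$. All points of the ray then project to $\mb q$, so $\|\z\|=\rho-d_i(\mb 0)<\gamma<R_s$.

\end{document}
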